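\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}

\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\freg}{f^{-1}_{\mathrm{reg}}}
\newcommand{\phit}{\phi_{\theta^\ast}}
\newcommand{\Elearn}{\mathcal{E}_{\mathrm{learning}}}
\newcommand{\Eapprox}{\mathcal{E}_{\mathrm{approximation}}}
\newcommand{\Egeneral}{\mathcal{E}_{\mathrm{generalization}}}
\newcommand{\FNN}{\mathcal{F}_{\mathrm{NN}}}

\title{Counting bits: an elementary proof of the learning error bound\\ for data-regularized operator learning}
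\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularization can replace an unstable inverse map by a Lipschitz one, which a neural network can then learn from samples. Chen, Wang and Yang estimated the resulting error in terms of the network size, the sample size and a Frobenius bound on the weights. This article gives a short proof of their estimate, with the same exponents and the same dependence on the dimensions, that quotes no result from approximation theory or learning theory. Along a line winding around a torus, a Lipschitz function is described by the partial sums of one bit string, and a ReLU network can compute these sums directly. Generalization follows from rounding the parameters and one exponential moment. The original statement omits two compatibility conditions, on the range of the target and on the weight bound, and is false without them. We state both, and show that our condition on the weight bound is necessary for large networks in dimension at least nine.
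\end{abstract}

\section{Introduction}
In an inverse problem for a partial differential equation, an unknown parameter $a\in\Rbb^{d_a}$ must be recovered from a noisy measurement of $f(a)\in\Rbb^{d_m}$. Since the forward map $f$ often has no stable inverse, one works with a regularized inverse $\freg$, such as a Tikhonov minimizer or a posterior mean. The data-regularized operator learning (DaROL) method of \citet{cwy} fits a ReLU network to samples of $\freg$. Their main result, Theorem~6 of that paper, bounds the error of the fitted network for every Lipschitz map $\freg$.

Their argument has two parts. The first quotes the approximation theorem of \citet{syz}, which, like the earlier work of \citet{yarotsky}, rests on the bit extraction technique of \citet{bmm}. The second combines symmetrization, a contraction lemma for vector-valued functions, and the Rademacher bound of \citet{golowich}.

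The closest later work is by \citet{nagler}, who simplifies the standard components of the approximation argument and proves optimal uniform rates for all H\"older classes with bounded weights. His construction uses a two-layer interpolation scheme, bridges between the rows of a grid, digit extraction and median smoothing. A learning bound then follows from the covering estimates and oracle inequality of \citet{ou}. These results go further than ours in several respects, but the theorem of Chen, Wang and Yang needs much less machinery.

One correction is unavoidable. As printed, that theorem places no condition on the Frobenius bound $M_F$, and its proof takes for granted that the approximating network obeys this bound. A norm constraint limits approximation power \citep{jwy}, and a two-point example in Section~\ref{sec:learn} refutes the unrestricted statement. We therefore prove the printed inequality under an explicit lower bound on $M_F$. For $d_m\ge9$ and large networks, we show that the inequality itself forces a lower bound of the same form. We also assume, as the original proof does, that the target lies in the output range of the networks.

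\paragraph{Main Contributions.}
\begin{itemize}
\item \textbf{Approximation by counting bits.} We construct the approximating network, and bound its weights, using a single ramp function (Theorem~\ref{thm:approx}). A line on a torus replaces the bridges, and a telescoping sum of vectors replaces the interpolation scheme. One shift of the grid handles an arbitrary data distribution, so no median smoothing is needed.
\item \textbf{Generalization by rounding.} We reduce the network class to a finite set and apply the inequality $e^{-y}\le1-y/2$ on $[0,1]$ (Theorem~\ref{thm:general}). Symmetrization, contraction and Rademacher complexity do not appear, and the biases may be unbounded.
\item \textbf{The estimate and its range of validity.} These two results give the bound of Chen, Wang and Yang for every empirical risk minimizer (Theorem~\ref{thm:learning}). Proposition~\ref{prop:necessary}, which is not used in the proof, justifies the condition on $M_F$.
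\end{itemize}

Several ideas are borrowed. Locating a grid cell and decoding stored increments is the plan of \citet{yarotsky} and \citet{syz}. Ordering cells along a curve occurs in \citet{shka}, and shifted grids occur in \citet{kohler}. We use the extension formula of \citet{mcshane}, a digit code with gaps as in \citet{siegelmann}, and the rescaling of layers in \citet{neyshabur}. Rounding parameters and comparing the risk with twice the empirical risk are standard in regression \citep{gyorfi,shreg}. The lower bound is Bakhvalov's argument with random signs; see \citet{krieg}.

\paragraph{Organization.} Section~\ref{sec:setting} fixes the network class and the training problem. Section~\ref{sec:learn} states the results. The Appendix contains all proofs.

\paragraph{Notations.} We write $d=d_m$ and assume $d\ge2$, since the exponents in the original theorem are undefined for $d=1$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The function $\sigma(y)=\max\{y,0\}$ acts entrywise. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

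\section{The DaROL setting}\label{sec:setting}
\subsection{Preliminaries}
A network of depth $L$ and width $p$ is a function $\phi:\Rbb^d\to\Rbb$ of the form
\[
h_0(m)=m,\qquad h_i=\sigma(W_ih_{i-1}+b_i)\quad(1\le i\le L),\qquad \phi=W_{L+1}h_L+b_{L+1},
\]
where $h_1,\dots,h_L$ take values in $\Rbb^p$. Narrower layers are padded with zeros.

\begin{definition}[Network classes]
The class $\FNN^0$ consists of the networks of depth $L$ and width $p$ with $|\phi|\le M$ on $\Rbb^d$ and $\|W_i\|_F\le M_F$ for all $i$. The operator class $\FNN(d_a,L,pd_a,M)$ consists of the maps into $\Rbb^{d_a}$ whose coordinates all belong to $\FNN^0$.
\end{definition}

\subsection{Training on regularized data}
Let $\Mcal\subset\Rbb^d$ be compact, with radius $r=\max_{m\in\Mcal}\|m\|>0$. Let $\freg:\Mcal\to\Rbb^{d_a}$ be $L_f$-Lipschitz, where $L_f>0$. The training set consists of the pairs $(m_i,\freg(m_i))$, where $m_1,\dots,m_n$ are drawn independently from an arbitrary probability measure $\mu$ on $\Mcal$.

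The trained operator $\phit$ is any measurable choice of minimizer of the empirical square loss over the operator class. This class is a product, so each coordinate of $\phit$ minimizes its own loss. To avoid assuming that the minimum is attained, we allow each coordinate to miss its infimum by $M^2/n$. Such a choice always exists: minimize over the finite set $\Gcal$ of Section~\ref{app:general}.

\section{Learning error analysis}\label{sec:learn}
The quantity to be estimated is
\[
\Elearn=\Ebb\int_\Mcal\|\freg-\phit\|^2\,d\mu .
\]
It is a sum over the $d_a$ coordinates, so until Theorem~\ref{thm:learning} we take $d_a=1$. We write $g=\freg$ and assume $|g|\le M$. Put
\[
\Rcal(\phi)=\int_\Mcal(\phi-g)^2\,d\mu,\qquad
\hat\Rcal(\phi)=\frac1n\sum_{i=1}^n\bigl(\phi(m_i)-g(m_i)\bigr)^2,
\]
\[
\Eapprox=\inf_{\phi\in\FNN^0}\Rcal(\phi),\qquad
\Egeneral=\Ebb\bigl[\Rcal(\phit)-2\hat\Rcal(\phit)\bigr].
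\]
For each fixed $\phi\in\FNN^0$ we have $\Ebb\hat\Rcal(\phit)\le\Ebb\hat\Rcal(\phi)+M^2/n=\Rcal(\phi)+M^2/n$. Hence
\begin{equation}\label{eq:split}
\Elearn\le2\Eapprox+\Egeneral+2M^2/n .
\end{equation}

\subsection{Approximation error}
The first result gives the rate of \citet{syz} in $L^2(\mu)$, within the norm-constrained class.

\begin{theorem}\label{thm:approx}
There is an absolute constant $C_0\ge1$ with the following property. Let $P,Q$ be positive integers and $S=PQ$. If
\[
p\ge C_0dP,\qquad L\ge C_0Q,\qquad M_F^{L+1}\ge L_f(dS)^{C_0Q},
\]
then $\Eapprox\le C\,d\,L_f^2r^2S^{-4/d}$.
\end{theorem}

\subsection{Generalization error}
The second result depends only logarithmically on the weight bound.

\begin{theorem}\label{thm:general}
If $p\ge d$ and $M_F\ge1$, then
\[
\Egeneral\le\frac{CM^2p^2L^2}{n}\,\log\bigl(pLM_F\,n\,(1+r/M)\bigr).
\]
\end{theorem}

Together they yield the main theorem.

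\begin{theorem}[Theorem 6 of \citealp{cwy}, with the compatibility conditions stated]\label{thm:learning}
For each $\kappa\ge1$ there are constants $A,c,\tilde c$, depending only on $\kappa$, such that the following holds. Given positive integers $\tilde p,\tilde L$, set
\[
L=Ad\tilde L,\qquad p=A\bigl\lceil d^{\frac d{d-1}}\bigr\rceil\tilde p,\qquad M=L_fr+1,\qquad \beta=\frac{M(M+r)}{L_fr^2}.
\]
Assume that
\begin{enumerate}
\item[(i)] every coordinate of $\freg$ is at most $M$ in absolute value;
\item[(ii)] $M_F\ge(\beta d\,\tilde p\tilde L)^{1/(\kappa d)}$.
\end{enumerate}
Then, for every $\mu$ and $n$, every trained operator $\phit\in\FNN(d_a,L,pd_a,M)$ satisfies
\begin{equation}\label{eq:main}
\Elearn\le c\,d_a\,d^{1/2}r^2\left(L_f^2\,d^{\frac{d^2-9d+4}{2d(d-1)}}\bigl(\tilde p\tilde L\bigr)^{-4/d}
+L_f\frac{\sqrt{\tilde L}\,M_F^{\tilde cd}}{\sqrt n}\right).
\end{equation}
\end{theorem}

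\begin{remark}
Any fixed $\kappa$, such as $\kappa=1$, makes the constants absolute. Real $\tilde p,\tilde L\ge1$ are covered by rounding up and tripling $\kappa$. We always have $\beta\ge1+L_f$, and $\beta\le4(1+L_f)$ when $L_fr\ge1$.
\end{remark}

\begin{remark}
Neither condition can be omitted, in any dimension. For fixed $M_F$ and $\tilde L$, the right side of \eqref{eq:main} tends to zero as $\tilde p,n\to\infty$. Now take $M_F=1$, the target $2m_1$, where $m_1$ here denotes the first coordinate of $m$, and $\mu$ uniform on $\{0,(1,0,\dots,0)\}$. Condition (i) holds, but every network in the class is $1$-Lipschitz and so has error at least $1/4$. As for (i), the constant target $M+1$ has error at least $1$ for all $\tilde p$, $M_F$ and $n$. The original proof uses $\sup\|\freg\|\le L_fr$, which implies (i).
\end{remark}

The form of condition (ii) is also dictated by \eqref{eq:main}, however the training is done.

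\begin{proposition}\label{prop:necessary}
Fix $d\ge9$, $d_a=1$ and $L_f,r,c,\tilde c>0$, and let $\tilde p\tilde L$ be sufficiently large in terms of these. Suppose that some learning rule, which sees the target only through the training set, satisfies \eqref{eq:main} for all $n$, all $\Mcal$ of radius $r$, all $\mu$, and all $L_f$-Lipschitz targets obeying (i). Then (ii) holds with $\kappa=\max\{1,20\tilde c\}$.
\end{proposition}

Theorem~\ref{thm:learning} holds for $2\le d\le8$ as well, but there we do not claim that (ii) is the weakest possible condition.

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:approx}}
\begin{proof}
Let $K=\lfloor S^{2/d}\rfloor$, so that $S^{2/d}/2\le K\le S$ and $K^d\le S^2$. The oscillation of $g$ is at most $2L_fr$, so a constant network suffices if $K=1$. Assume $K\ge2$ and put $\delta=4L_fr/K$.

\paragraph{The grid.}
For a shift $s\in[0,1)$ and $m\in\Mcal$, define
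\[
x=x(m)=\frac K{4r}\,m+\Bigl(\frac K4+s\Bigr)(1,\dots,1)\in[0,K)^d,\qquad
t=t(m)=\sum_{j=1}^dK^{j-1}\lfloor x_j\rfloor<S^2 .
\]
Call $m$ \emph{bad} if some $x_j$ has fractional part greater than $1-K^{-2}$, and \emph{good} otherwise. For uniformly random $s$, each $m$ is bad with probability at most $dK^{-2}$. By Fubini's theorem we can fix $s$ so that the bad set has $\mu$-measure at most $dK^{-2}$.

\paragraph{The bit string.}
The function
\[
G(y)=\min_{m\in\Mcal}\bigl\{g(m)+\delta\operatorname{dist}\bigl(y-x(m),K\Zbb^d\bigr)\bigr\}
\]
is $\delta$-Lipschitz and $K\Zbb^d$-periodic. The coordinates of $x(m)-x(m')$ lie in $[-K/2,K/2]$, so $\delta\operatorname{dist}(x(m)-x(m'),K\Zbb^d)=L_f\|m-m'\|$. Therefore $G(x(m))=g(m)$.

Let $\omega=(1,K^{-1},\dots,K^{1-d})$. The $j$th coordinate of $t\omega$ is $\sum_iK^{i-j}\lfloor x_i\rfloor$. Its terms with $i>j$ are multiples of $K$, and its terms with $i<j$ have sum in $[0,1)$. Thus, modulo $K\Zbb^d$, the points $t\omega$ and $x$ lie in the same unit cube, and $|G(t\omega)-g(m)|\le\delta\sqrt d$. For integers $k\ge0$ set
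\[
N_k=\Bigl\lfloor\frac{G(k\omega)}{4\delta}+\frac k2\Bigr\rfloor,\qquad e_k=N_{k+1}-N_k .
\]
Since $\|\omega\|\le2$, the expression inside the floor has increments in $[0,1]$, so $e_k\in\{0,1\}$. Moreover,
\begin{equation}\label{eq:bits}
\bigl|g(m)-4\delta\,(N_t-t/2)\bigr|\le\delta(\sqrt d+4).
\end{equation}
It remains to compute $N_t$ from a good input $m$.

\paragraph{The network.}
We describe the network as a program acting on real registers. Affine operations cost no layer, and a register is carried through a layer by $y=\sigma(y)-\sigma(-y)$. The ramp
\[
H(y)=\sigma(K^2y+1)-\sigma(K^2y)
\]
equals $1$ for $y\ge0$ and $0$ for $y\le-K^{-2}$. A sum of at most $S$ shifted ramps with coefficients in $\Rbb^q$ takes $Q$ layers of width $O(P+q)$: each layer evaluates $P$ ramps and adds their contributions to $q$ registers.

\begin{enumerate}
\item[(a)] \emph{Locate.} For good $m$ we have $\lfloor x_j\rfloor=\sum_{k=1}^{K-1}H(x_j-k)$. Evaluating these $d$ sums side by side gives $t$, which is kept from now on.

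\item[(b)] \emph{Load.} For an integer $\ell\ge0$, pack the $S$ bits starting at $e_\ell$ into the vector
\[
v(\ell)=(\ell,N_\ell,z_0,\dots,z_{P-1}),\qquad z_i=\sum_{j=0}^{Q-1}3^{-j}e_{\ell+jP+i}.
\]
Load registers $(\ell,N,z_0,\dots,z_{P-1})$ with the block containing $t$, using the telescoping sum
\[
v\bigl(S\lfloor t/S\rfloor\bigr)=v(0)+\sum_{k=1}^{S-1}\bigl(v(kS)-v(kS-S)\bigr)H(t-kS).
\]

\item[(c)] \emph{Count.} Repeat $Q$ times the following simultaneous update, in which $\varepsilon_i=H(z_i-1)$:
\[
z_i\leftarrow3(z_i-\varepsilon_i),\qquad
N\leftarrow N+\sum_{i=0}^{P-1}\sigma\bigl(\varepsilon_i-H(\ell+i-t)\bigr),\qquad
\ell\leftarrow\ell+P .
\]
One update takes two layers of width $O(P)$. Before it, $z_i$ is its leading bit $e_{\ell+i}$ plus a remainder in $[0,1/2]$. Hence $\varepsilon_i=e_{\ell+i}$, and the update brings the next bit to the front. The $i$th summand equals $e_{\ell+i}$ if $\ell+i<t$ and $0$ otherwise. So the identity $N=N_{\min\{\ell,t\}}$ is preserved. At the end $\ell>t$, and $N=N_t$.

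\item[(d)] \emph{Clip.} With $\alpha=\min g/(4\delta)$ and $\alpha'=\max g/(4\delta)$, output
\[
\phi=4\delta\bigl[\alpha'-\sigma\bigl(\alpha'-\alpha-\sigma(N-t/2-\alpha)\bigr)\bigr].
\]
This is the point of $[\min g,\max g]$ nearest to $4\delta(N-t/2)$.
\end{enumerate}
The network has width $O(dP)$ and depth $4Q+2$, and $|\phi|\le M$ on all of $\Rbb^d$. Its error is at most $\delta(\sqrt d+4)$ at good points, by \eqref{eq:bits}, and at most $2L_fr$ at bad points. Thus
\[
\Rcal(\phi)\le\delta^2(\sqrt d+4)^2+4L_f^2r^2\,dK^{-2}\le C\,d\,L_f^2r^2S^{-4/d}.
\]

\paragraph{The weights.}
Set aside the input factor $K/(4r)$ and the output factor $4\delta$, whose product is $4L_f$. Every other multiplier above is $O(S^2)$, because $K^2\le K^d\le S^2$ and the entries of $v(kS)-v(kS-S)$ lie in $[-S,S]$. Additive constants affect only the biases. Each weight matrix is then a product of $O(1)$ matrices with $O(dP)$ rows and columns and entries $O(S^2)$. As $dS\ge2$, a large enough $C_0$ gives
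\[
\prod_i\|W_i\|_F\le L_f(dS)^{C_0Q}\le M_F^{L+1}.
\]
The last hidden layer is one nonnegative neuron. Repeating it with weight $1$ brings the depth to $L$ and leaves the product unchanged. Finally, if $\lambda_1,\dots,\lambda_{L+1}>0$ have product $1$, then replacing $(W_i,b_i)$ by $(\lambda_iW_i,\lambda_1\cdots\lambda_ib_i)$ does not change $\phi$. Choose these factors to make all $L+1$ norms equal. (If some $W_i$ vanishes, $\phi$ is constant and needs no weights.) Each norm is now at most $M_F$, so $\phi\in\FNN^0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}
\begin{proof}
We replace $\FNN^0$ by a finite subset and take an exponential moment.

\paragraph{Rounding.}
For $\phi\in\FNN^0$ put $V_i=W_i/M_F$ and $u_i(m)=(h_i(m)-h_i(0))/(rM_F^i)$. Then
\[
u_0=m/r,\qquad u_i=\sigma(V_iu_{i-1}+\tau_i)-\sigma(\tau_i),\qquad \phi=M\tau_0+rM_F^{L+1}V_{L+1}u_L,
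\]
where $\tau_0=\phi(0)/M$ and $\tau_i=(W_ih_{i-1}(0)+b_i)/(rM_F^i)$. By induction, $\|u_i\|\le\|V_iu_{i-1}\|\le1$ on $\Mcal$. For $|y|\le1$, the difference $\sigma(y+\tau)-\sigma(\tau)$ equals $y$ for all $\tau\ge1$ and $0$ for all $\tau\le-1$. We may therefore truncate the entries of each $\tau_i$ to $[-1,1]$. On $\Mcal$, every network in the class is thus described by a list of $D\le4Lp^2$ numbers in $[-1,1]$.

If two such lists differ by at most $\eta$ in each entry, then $\|u_i-u_i'\|\le\|u_{i-1}-u_{i-1}'\|+3p\eta$. Consequently
\[
|\phi-\phi'|\le4pLM_F^{L+1}(M+r)\,\eta\qquad\text{on }\Mcal .
\]
Choose $\eta$ so that the right side is $M/(4n)$. Cut $[-1,1]^D$ into at most $(3/\eta)^D$ cubes of side at most $\eta$, and select one network from each cube that contains the list of a network. The selected set $\Gcal\subset\FNN^0$ satisfies
\[
\log|\Gcal|\le Cp^2L^2\log\bigl(pLM_F\,n\,(1+r/M)\bigr).
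\]
For each $\phi\in\FNN^0$ some $\psi\in\Gcal$ has $|(\phi-g)^2-(\psi-g)^2|\le4M|\phi-\psi|\le M^2/n$ on $\Mcal$. Hence
\[
\Egeneral\le\Ebb Z+3M^2/n,\qquad Z=\max_{\psi\in\Gcal}\bigl(\Rcal(\psi)-2\hat\Rcal(\psi)\bigr).
\]

\paragraph{The exponential moment.}
Fix $\psi\in\Gcal$, draw $m$ from $\mu$, and let $Y=(\psi(m)-g(m))^2/(4M^2)\in[0,1]$. Then $\Ebb e^{-Y}\le1-\Ebb Y/2\le e^{-\Ebb Y/2}$. By independence of the samples,
\[
\Ebb\exp\Bigl(\frac n{8M^2}\bigl(\Rcal(\psi)-2\hat\Rcal(\psi)\bigr)\Bigr)=\bigl(e^{\Ebb Y/2}\,\Ebb e^{-Y}\bigr)^n\le1 .
\]
Summing over $\Gcal$ and applying Jensen's inequality gives $\Ebb Z\le8M^2\log|\Gcal|/n$, which proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:learning}}
\begin{proof}
By summing over coordinates, it suffices to treat $d_a=1$. Take $P=\tilde p$, $Q=\tilde L$, $S=PQ$ and $A=\lceil\kappa C_0\rceil$. Since $\beta\ge1+L_f$, condition (ii) gives $M_F\ge1$ and
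\[
M_F^{L+1}\ge(\beta dS)^{C_0Q}\ge L_f(dS)^{C_0Q}.
\]
So Theorems~\ref{thm:approx} and~\ref{thm:general} both apply. Insert them into \eqref{eq:split}, and use $\log y\le2\sqrt y$ and $M^2\sqrt{1+r/M}\le M(M+r)=\beta L_fr^2$. This gives
\[
\Elearn\le C\,d\,L_f^2r^2S^{-4/d}+CL_fr^2\,\frac{\beta(pL)^{5/2}M_F^{1/2}}{\sqrt n}.
\]
Because $d^{1/(d-1)}\le2$, we have $pL\le2A^2d^2S$. Therefore
\[
\beta(pL)^{5/2}M_F^{1/2}\le CA^5(\beta dS)^5M_F^{1/2}\le CA^5M_F^{6\kappa d}.
\]
For the same reason,
\begin{equation}\label{eq:dim}
d^{1/2}\,d^{\frac{d^2-9d+4}{2d(d-1)}}=d^{\,1-\frac2d-\frac2{d-1}}\in[d/16,\,d].
\end{equation}
This proves \eqref{eq:main} with $\tilde c=6\kappa$ and $c=CA^5$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:necessary}}
\begin{proof}
Put $S=\tilde p\tilde L$, and let $K$ be the largest even integer not exceeding $S^{2/d}/(4d\sqrt c)$. Take $\Delta=r/(K\sqrt d)$, let $\mu$ be uniform on $\Mcal=\{\Delta,2\Delta,\dots,K\Delta\}^d$, and let $n=K^d/2$. Give the target the values $\pm L_f\Delta/2$, with independent fair signs. Every such target is $L_f$-Lipschitz and obeys (i).

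At least half of the points of $\Mcal$ are not sampled, and their signs are independent of the training set. Averaging over the signs shows that some target has
\[
\Elearn\ge\frac12\Bigl(\frac{L_f\Delta}2\Bigr)^2=\frac{L_f^2r^2}{8dK^2}.
\]
By \eqref{eq:dim} and the choice of $K$, the first term of \eqref{eq:main} is at most half of this lower bound. The second term must supply the other half, so
\[
M_F^{\tilde cd}\ge\frac{L_fK^{d/2-2}}{16\sqrt2\,c\,d^{3/2}\sqrt{\tilde L}}\ge\gamma L_fS^{\frac12-\frac4d}\ge\gamma L_fS^{1/18},
\]
where $\gamma>0$ depends only on $c$ and $d$. Hence $M_F^{20\tilde cd}\ge(\gamma L_f)^{20}S^{10/9}\ge\beta dS$ for large $S$.
\end{proof}

\end{document}
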